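\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\sg}{\mathsf{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sensor fusion without local laws]{Can kernel-based sensor fusion under strong noise be analyzed without local laws?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Ding and Wu on nonparametric canonical correlation analysis (NCCA) and alternating diffusion (AD) when high dimensional Gaussian noise dominates both sensors. The theorem places each eigenvalue, apart from boundedly many outliers, near a quantile of the free multiplicative convolution of two shifted Marchenko--Pastur laws. The original argument rests on two local laws. We replace both by one Gaussian interpolation between sample sizes $n$ and $2n$, which needs no subordination equations and no regularity of the limiting law. The error improves from $n^{(\zeta_1-1)/2}$ to $n^{-1/2}+n^{\zeta_1-1}$, where $n^{\zeta_1}$ is the larger signal-to-noise ratio. If a sensor has dimension below $n$, the limiting support can have gaps. We show that the original statement can fail at an index just after a gap, and our theorem includes the correction needed there.
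\end{abstract}

\maketitle

\section{Introduction}

Two sensors that observe the same system produce two aligned point clouds, $\{x_i\}_{i=1}^n\subset\R^{p_1}$ and $\{y_i\}_{i=1}^n\subset\R^{p_2}$. The aim of \emph{sensor fusion} is to recover what they have in common. Nonparametric canonical correlation analysis (NCCA) \cite{NCCA} and alternating diffusion (AD) \cite{AD} build a random walk on each cloud and read features from the spectrum of a product of the two walks. To interpret this spectrum, one has to know what noise alone puts into it.

The matrices are constructed as follows. Fix $\upsilon>0$. With the dimensions as bandwidths, the affinity matrices are
\[
W_1(i,j)=\exp\Big(-\upsilon\frac{\|x_i-x_j\|^2}{p_1}\Big),\qquad
W_2(i,j)=\exp\Big(-\upsilon\frac{\|y_i-y_j\|^2}{p_2}\Big).
\]
Let $D_k$ be the diagonal matrix of row sums of $W_k$, and let $A_k=D_k^{-1}W_k$. NCCA uses $N=A_1A_2^\top$, and AD uses $A=A_1A_2$.

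Ding and Wu \cite{DW} studied these matrices for a low dimensional signal in noise of dimension comparable to $n$. Their main limit theorem \cite[Theorem 3.1]{DW} treats the case in which both signal-to-noise ratios (SNRs) are of smaller order than $n$. It gives a deterministic location and a convergence rate for each eigenvalue of $n^2N$ beyond the first few. This is the theorem we reprove. Their companion results on high SNR and adaptive bandwidths are not treated here.

\subsection{Some related works}

For one sensor, El Karoui \cite{EK1} showed that a kernel matrix of pure noise is close to a shifted Gram matrix plus a matrix of bounded rank. Signals were added in \cite{EK2,DW2}, where the product structure of the Gaussian kernel is also used. A recent approach to kernel approximation by decoupling is given in \cite{KRM}.

For two sensors, the pure noise case is studied in \cite{DW1}. The only proof we know in the presence of a signal is the one in \cite{DW}. It takes the kernel expansion from \cite{DW2}, rigidity of sample covariance eigenvalues from \cite{PY}, and rigidity for products of Haar rotated matrices from \cite{DJ}. The last two inputs come from local laws, and \cite{DJ} also relies on the regularity theory in \cite{Ji}. We keep the plan of \cite{DW1,DW}, which is to reduce to a product of two shifted Wishart matrices, but we use none of these inputs.

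Our replacement borrows several ideas. Linearization and Gaussian variance bounds for resolvents come from Haagerup and Thorbj{\o}rnsen \cite{HT}. Interpolation towards a free model is developed in \cite{CGP,BBvH}, and the use of high moments of the resolvent is taken from \cite{BBvH}. Interpolating between a system and two independent parts is the method of Guerra and Toninelli \cite{GT}. Excluding spectral gaps by an integrality argument goes back to \cite{HST}. The closest general result that avoids local laws is \cite[Theorem 2.2]{BCSvH}. It compares spectra as sets, with an error of about $n^{-1/4}$ for matrices like ours, whereas we must locate each numbered eigenvalue within about $n^{-1/2}$.

\subsection{An overview of our results}

The main result is Theorem \ref{thm_main}. The rate in \cite[Theorem 3.1]{DW} is never better than $n^{-1/2}$, and Gaussian concentration already controls fluctuations on that scale. The real task is therefore to identify the points around which the eigenvalues concentrate. The proof has three steps.

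First, an exact factorization of the kernel writes $W_k$, up to a small error, as a shifted Wishart matrix $T_k$ plus a positive semidefinite matrix of bounded rank (Lemma \ref{lem_kernel}). One computation covers all SNRs in the theorem.

Second, we show that doubling all dimensions moves a smoothed eigenvalue counting function \emph{horizontally} by $\OO(n^{-1/2})$ (Lemma \ref{lem_double}). Under repeated doubling these shifts form a geometric series. The qualitative theorem of Voiculescu then locates every eigenvalue of $T_1T_2$ (Lemma \ref{lem_location}). Since the estimate is horizontal, it treats the bulk, the edges and any atoms alike. This is the step that we have not found in earlier work.

Third, $n^2N$ is not symmetric and has a large norm, but its \emph{inverse} is similar to a small perturbation of a bounded symmetric matrix. A classical perturbation bound then removes the degree matrices.

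\vspace{6pt}

\noindent{\bf Conventions.} We write $X\prec Y$ if $\mathbb{P}(X>n^{\epsilon}Y)\le n^{-D}$ for all fixed $\epsilon,D>0$ and all large $n$. An event has \emph{high probability} if it fails with probability at most $n^{-D}$ for every fixed $D$ and all large $n$. A matrix is $\OO_\prec(Y)$ if its operator norm is $\prec Y$. Inequalities between symmetric matrices are in the sense of quadratic forms. The trace is not normalized, $\circ$ is the entrywise product, and $\one$ is the vector of ones. Eigenvalues $\lambda_1,\lambda_2,\dots$ are listed by decreasing modulus; no order for complex eigenvalues is specified in \cite{DW}. Constants $C$ are independent of $n$ and may change between occurrences.

Section \ref{sec_frame} gives the model and the classical facts that we use. The results are stated in Section \ref{sec_main} and proved in Section \ref{sec_proofs}.

\section{Mathematical framework and background}\label{sec_frame}

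\subsection{Mathematical framework}

We work in the setting of \cite[Theorem 3.1]{DW}.

\begin{assu}\label{assu}
The data are $x_i=u_{1i}e_1+z_i$ and $y_i=u_{2i}e_1+w_i$, where:
\begin{enumerate}
\item The vectors $z_i\in\R^{p_1}$ and $w_i\in\R^{p_2}$ are standard Gaussian, mutually independent, and independent of the signals.
\item The pairs $(u_{1i},u_{2i})$ are i.i.d.\ and centered. The variance of $u_{ki}$ is $\sigma_k^2\asymp n^{\zeta_k}$, with fixed $0\le\zeta_2\le\zeta_1<1$, and $u_{ki}/\sigma_k$ has bounded sub-Gaussian norm.
\item The ratios $c_k=n/p_k$ are bounded away from $0$ and $\infty$.
\end{enumerate}
\end{assu}

In \cite{DW} the two signals are also related by a bijection, and $c_k$ is bounded away from $1$. We need neither condition.

\subsection{Some random matrix theory background}

We use the following general facts.

\smallskip
\noindent{\bf (F1)} For positive definite $B_1,B_2$, the number $\lambda_i(B_1B_2)$ is positive, and it is homogeneous and nondecreasing in each factor. If $K_1,K_2\ge0$ have ranks with sum at most $r<i$, then
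\[
\lambda_i(B_1B_2)\le\lambda_i\big((B_1+K_1)(B_2+K_2)\big)\le\lambda_{i-r}(B_1B_2).
\]
These are Weyl's inequalities \cite{Bhatia}, applied to one factor at a time, since $B_1B_2$ is similar to both $B_2^{1/2}B_1B_2^{1/2}$ and $B_1^{1/2}B_2B_1^{1/2}$.

\smallskip
\noindent{\bf (F2)} (Kahan \cite{Kahan}.) If $H$ is an $n\times n$ Hermitian matrix and $B$ is arbitrary, the eigenvalues of $H$ and $H+B$ can be paired so that each pair differs by at most $(\log_2n+2.038)\|B\|$.

\smallskip
\noindent{\bf (F3)} (Gaussian calculus \cite{Ledoux,Pisier}.) Let $g$ have independent centered Gaussian coordinates with variances $v_\alpha$. Let $g'$ be an independent copy and $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$. For smooth complex functions $\Phi,\Psi$ with bounded derivatives,
\begin{align}
\frac{\partial}{\partial v_\alpha}\E\Phi(g)&=\frac12\E\,\partial_\alpha^2\Phi(g),\label{eq_heat}\\
\E[\Phi\Psi]-\E\Phi\,\E\Psi&=\int_0^1\sum_\alpha v_\alpha\E\big[\partial_\alpha\Phi(g)\,\partial_\alpha\Psi(g^\rho)\big]\,d\rho.\label{eq_cov}
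\end{align}
For a matrix valued polynomial $\Phi$ and $q\ge1$, the Maurey--Pisier inequality states that
\begin{equation}\label{eq_MP}
\E\|\Phi(g)-\E\Phi(g)\|^q\le(\pi/2)^q\,\E\Big\|\sum_\alpha g'_\alpha\partial_\alpha\Phi(g)\Big\|^q.
\end{equation}
If all $v_\alpha\le v$ and $\Phi$ is real and $1$-Lipschitz, then $\mathbb{P}(|\Phi-\E\Phi|\ge s)\le2e^{-s^2/(2v)}$.

\smallskip
\noindent{\bf (F4)} For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}. We also use Bernstein's inequality and nets of the sphere \cite{Vershynin}, and H\"older's inequality for Schatten norms \cite{Bhatia}.

\subsection{Free multiplication of random matrices}

As in \cite{DW}, put
\[
\eta=2\upsilon e^{-2\upsilon},\qquad \varsigma_k=1-(1+2\upsilon)e^{-2\upsilon(1+\sigma_k^2/p_k)}.
\]
With $\varsigma=1-(1+2\upsilon)e^{-2\upsilon}>0$, we have $\varsigma_k\in[\varsigma,1]$ and $\varsigma_k=\varsigma+\OO(n^{\zeta_k-1})$. Our reference model is
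\begin{equation}\label{eq_T}
T_k=\varsigma_kI+G_k^\top G_k,\qquad k=1,2,
\end{equation}
where the $G_k$ are independent $p_k\times n$ matrices with i.i.d.\ centered Gaussian entries of variance $\eta/p_k$. A superscript $(M)$ means that $(n,p_1,p_2)$ is replaced by $(Mn,Mp_1,Mp_2)$, while $\eta,\varsigma_1,\varsigma_2$ are kept fixed.

As $M\to\infty$, the empirical spectral distribution (ESD) of $T_k^{(M)}$ converges almost surely to a law $\nu_k$. This is the Marchenko--Pastur law \cite{MP} of ratio $c_k$, scaled by $\eta$ and shifted by $\varsigma_k$, which is the measure called $\nu_k$ in \cite{DW}. Let $\mu=\nu_1\boxtimes\nu_2$. We need only one fact about $\boxtimes$, and it carries no rate.

\smallskip
\noindent{\bf (F5)} (Voiculescu \cite{Voiculescu}; see \cite{CS} for the orthogonal group.) Let $B_1,B_2$ be sequences of positive definite matrices of growing size and bounded norm, whose ESDs converge weakly to $\alpha_1,\alpha_2$. If $U$ is Haar orthogonal, the expected ESD of $B_1UB_2U^\top$ converges weakly to $\alpha_1\boxtimes\alpha_2$.

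\smallskip
By rotation invariance, the expected ESD of $T_1^{(M)}T_2^{(M)}$ therefore tends to $\mu$. By (F4), $\mu$ is supported in $[\varsigma^2,C]$. Define its quantiles and their jumps by
\[
\gamma(t)=\max\{x:\ n\mu([x,\infty))\ge t\}\quad(0<t\le n),\qquad
\sg_j=\gamma(j)-\gamma(j+)\quad(1\le j<n).
\]
The function $\gamma$ is nonincreasing and left continuous. In \cite{DW} the $i$-th quantile is defined by the equation $\mu([x,\infty))=i/n$, and this agrees with $\gamma(i)$ whenever the equation determines $x$. We have $\sg_j=0$ unless the support of $\mu$ has a gap with mass exactly $j/n$ to its right. In that case $\sg_j$ is the length of the gap.

\section{Main results}\label{sec_main}

Set
\[
\fd_k=\Big\lceil\frac1{1-\zeta_k}\Big\rceil+1,\qquad r=\fd_1+\fd_2,\qquad \delta=n^{-1/2}+n^{\zeta_1-1}.
\]

\begin{thm}\label{thm_main}
Under Assumption \ref{assu}, the following statements hold for $N$, and also with $A$ in place of $N$.
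\begin{enumerate}
\item Uniformly in $r<i\le n$,
\begin{equation}\label{eq_main}
\big|\lambda_i(n^2N)-e^{4\upsilon}\gamma(i)\big|\le e^{4\upsilon}\sum_{j=i-r}^{i-1}\sg_j+\OO_\prec(\delta).
\end{equation}
In particular, unless $i$ is one of the $r$ indices that immediately follow a gap in the support of $\mu$,
\begin{equation}\label{eq_clean}
\big|\lambda_i(n^2N)-e^{4\upsilon}\gamma(i)\big|\prec\delta.
\end{equation}
\item If $c_1,c_2\le1$, then every $\sg_j$ is zero, so \eqref{eq_clean} holds for all $r<i\le n$.
\end{enumerate}
\end{thm}

\begin{rem}
The assertion of \cite[Theorem 3.1]{DW} is \eqref{eq_clean} for $i>\mathsf{T}$, with the error $\max\{n^{(\zeta_1-1)/2},n^{1+\fd_1(\zeta_1-1)}\}$ in place of $\delta$. Here $\mathsf{T}$ is obtained from $8$ by adding, for each $k$ with $\zeta_k\ge1/2$, some integer $\mathsf{s}_k$ between $4$ and $C4^{\fd_k}$. Our error is at least as good, since $\delta\le2n^{(\zeta_1-1)/2}$. Also $\fd_k\le3$ when $\zeta_k<1/2$, so $r\le\mathsf{T}$ already for $\mathsf{s}_k=\max\{4,\fd_k\}$.
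\end{rem}

The sum in \eqref{eq_main} does not appear in \cite{DW}. The rigidity theorem invoked there requires each $\nu_k$ to have a density on a single interval \cite[Assumption 2.2]{DJ}. This is the case $c_1,c_2\le1$, where the sum vanishes. If $c_k>1$, then $\nu_k$ has an isolated atom, and the outliers can shift an index across a gap of $\mu$. The statement without the sum is then false in general, for any fixed $\mathsf{T}$.

\begin{prop}\label{prop_gap}
Let $\upsilon=1/2$, $n=100p_1$ and $p_2=2n$, and let $u_{1i}=u_{2i}$ be standard Gaussian. For $i=p_1+1$, with high probability, $|\lambda_i(n^2N)-e^{4\upsilon}\gamma(i)|\ge1$.
\end{prop}

\section{Proof of main results}\label{sec_proofs}

\subsection{Some technical lemmas}

The first lemma connects the kernel matrices with the reference model.

\begin{lem}\label{lem_kernel}
Let Assumption \ref{assu} hold. On an enlarged probability space there are a pair $(T_1,T_2)$ distributed as in \eqref{eq_T}, an orthogonal matrix $\Omega$, and matrices $K_k\ge0$ of rank at most $\fd_k$, such that
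\[
W_k=\Omega T_k\Omega^\top+K_k+\OO_\prec(\delta),\qquad
\Delta_k:=\frac{e^{2\upsilon}}{n}D_k=I+\OO_\prec(\delta).
\]
\end{lem}

\begin{proof}
{\bf Step 1: the noise.} Fix $k$ and drop it from the notation. Let $\xi^\top$ be the first row of the $p\times n$ data matrix, and let $Z$ consist of the other rows, which are pure noise. Put $S=Z^\top Z/p$, and let $S_0$ be its off-diagonal part. By (F4), for each fixed $q$,
\begin{equation}\label{eq_moments}
\E\|S\|^q\le C_q,\qquad \E|S_{ij}-I_{ij}|^q\le C_qn^{-q/2}.
\end{equation}
The derivative of $Z\mapsto S_0\circ S_0$ in the direction of an independent copy $Z'$ is $2(Y+Y^\top)$, where $Y=S_0\circ(Z^\top Z')/p$. Given $Z$ and unit vectors $a,b$, the variable $a^\top Yb$ is centered Gaussian with variance
\[
\frac1{p^2}\sum_jb_j^2\,\|Z(a\circ S_0e_j)\|^2\le\omega^2:=\frac{\|S\|}{p}\max_{i\ne j}S_{ij}^2 .
\]
Take a union bound over $a,b$ in a $1/4$-net of size at most $9^n$. Together with \eqref{eq_moments} and the Cauchy--Schwarz inequality, this gives $\E\|Y\|^q\le C_q\E(\sqrt n\,\omega)^q\le C_qn^{1-q/2}$. Since $q$ is arbitrary, \eqref{eq_MP} yields
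\begin{equation}\label{eq_square}
S_0\circ S_0=\frac{p-1}{p^2}(\one\one^\top-I)+\OO_\prec(n^{-1/2}).
\end{equation}

Let $E_{ij}=\exp(2\upsilon S_{ij}-2\upsilon)$. The diagonal entries of $E$ are $1+\OO_\prec(n^{-1/2})$. The others are $e^{-2\upsilon}(1+2\upsilon S_{ij}+2\upsilon^2S_{ij}^2)+\OO_\prec(n^{-3/2})$. We bound the remainders by their row sums and use \eqref{eq_square} and $e^{-2\upsilon}+\varsigma+\eta=1$. With $\kappa=e^{-2\upsilon}(1+2\upsilon^2(p-1)/p^2)$, the result is
\begin{equation}\label{eq_E}
E=\kappa\one\one^\top+B,\qquad B=\varsigma I+\eta S+\OO_\prec(n^{-1/2}).
\end{equation}

\noindent{\bf Step 2: the signal.} Define
\[
\Theta=\sqrt{2\upsilon/p}\,\diag(\xi),\qquad
\Gamma=\diag\big(e^{\upsilon(1-S_{ii}-\xi_i^2/p)}\big).
\]
Then $\|\Theta\|^2\prec n^{\zeta-1}$ and $\Gamma=I+\OO_\prec(\delta)$. Expanding the squared distance gives $W(i,j)=\Gamma_{ii}\Gamma_{jj}E_{ij}\exp(\Theta_{ii}\Theta_{jj})$. For $i\ne j$ this is $e^{-2\upsilon}+\OO_\prec(\delta)$, which proves the claim about $\Delta_k$. In matrix form the identity reads
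\[
W=\sum_{m\ge0}\frac1{m!}\Gamma\Theta^mE\Theta^m\Gamma .
\]
Insert \eqref{eq_E}. The terms containing $B$ with $m\ge1$ sum to $\OO_\prec(n^{\zeta-1})$. The terms containing $\one\one^\top$ with $m\ge\fd$ sum to $\OO_\prec(n^{1+\fd(\zeta-1)})$, and $1+\fd(\zeta-1)\le\zeta-1$. Hence
\begin{equation}\label{eq_W}
W=\varsigma I+\eta S+\sum_{m<\fd}\frac{\kappa}{m!}(\Gamma\Theta^m\one)(\Gamma\Theta^m\one)^\top+\OO_\prec(\delta).
\end{equation}

\noindent{\bf Step 3: the missing row.} The matrix $Z_k$ has only $p_k-1$ rows, so we borrow one from the sum in \eqref{eq_W}. Let $V$ be the $n\times2$ matrix with columns $v_1=\one$ and $v_2=\xi/\sqrt{1+\sigma_2^2}$, where $\xi$ belongs to the second sensor. Bernstein's inequality gives $V^\top V/n=I+\OO_\prec(n^{-1/2})$.

We have $\kappa\ge\eta/p$ for large $n$, and $2\upsilon\kappa\ge\eta$. So the term $m=k-1$ in \eqref{eq_W} is a multiple of $(\Gamma v_k)(\Gamma v_k)^\top$ with coefficient at least $\eta/p_k$. Split off this amount and call the rest of the sum $K_k$. Replacing $\Gamma$ by $I$ in the part split off, and $\varsigma$ by $\varsigma_k$, we obtain
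\begin{equation}\label{eq_W2}
W_k=\varsigma_kI+\frac{\eta}{p_k}\big(Z_k^\top Z_k+v_kv_k^\top\big)+K_k+\OO_\prec(\delta).
\end{equation}
Let $H=(h_1,h_2)$ be an $n\times2$ standard Gaussian matrix independent of the data. By polar decomposition, each of $V$ and $H$ is within $\OO_\prec(1)$ of $\sqrt n$ times a matrix with orthonormal columns. So there is an orthogonal matrix $\Omega$, depending only on $(V,H)$, with $\|V-\Omega H\|\prec1$. Since $(V,H)$ is independent of $(Z_1,Z_2)$, rotation invariance shows that the matrices
\[
G_k=\sqrt{\eta/p_k}\begin{pmatrix}h_k^\top\\ Z_k\Omega\end{pmatrix},\qquad k=1,2,
\]
have the joint law required in \eqref{eq_T}. Replacing $v_k$ by $\Omega h_k$ in \eqref{eq_W2} costs $\OO_\prec(n^{-1/2})$ and gives the lemma.
\end{proof}

The next two lemmas concern only the model \eqref{eq_T}, and they are uniform in $\varsigma_1,\varsigma_2\in[\varsigma,1]$. For $x>0$ define the symmetric matrix
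\[
L=\begin{pmatrix}
\varsigma_1I&\sqrt x\,I&G_1^\top&0\\
\sqrt x\,I&\varsigma_2I&0&G_2^\top\\
G_1&0&-I&0\\
0&G_2&0&-I
\end{pmatrix}.
\]
For $|y|\le\varsigma/2$ put $T_k(y)=(\varsigma_k-y)I+G_k^\top G_k/(1+y)$. Two Schur complements show that $L-y$ is congruent to the direct sum of $-(1+y)I$, $T_2(y)$ and $T_1(y)-xT_2(y)^{-1}$. Therefore
\begin{equation}\label{eq_inertia}
\begin{gathered}
\#\{\text{eigenvalues of $L$ above $y$}\}=n+\#\{i:\lambda_i(T_1(y)T_2(y))>x\},\\
e^{-C|y|}T_k\le T_k(y)\le e^{C|y|}T_k,
\end{gathered}
\end{equation}
where the second line is immediate from the definition of $T_k(y)$.

To smooth this count, take an integer $q\ge1$ and a scale $\ell>0$. Let $f$ be the distribution function whose density is proportional to $(s^2+\ell^2)^{-q}$, and set
\[
F_M(y)=\frac1M\E\tr f(L^{(M)}-y).
\]

\begin{lem}\label{lem_double}
For all $x>0$ and $y\in\R$,
\[
F_1(y+\theta)\le F_2(y)\le F_1(y-\theta),\qquad\text{where}\quad
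\theta=C_q\Big(\frac1{n\ell}+\frac1{n^2\ell^3}\Big).
\]
\end{lem}

\begin{proof}
Split each of the four index blocks of $L^{(2)}$ in half. Put $s_a=1$ for indices $a$ in the first halves and $s_a=-1$ for the others. Let $I_k\times J_k$ be the set of positions occupied by $G_k^{(2)}$. For $0\le t\le1$ define $L_t$ in the same way as $L^{(2)}$, but give the entry at $(a,b)\in I_k\times J_k$ the variance
\[
v_{ab}=\frac{\eta}{2p_k}(1+ts_as_b).
\]
Then $L_0$ has the law of $L^{(2)}$, and $L_1$ is a direct sum of two independent copies of $L$. Let $\phi(t,y)=\E\tr f(L_t-y)$, so that $\phi(0,\cdot)=2F_2$ and $\phi(1,\cdot)=2F_1$. It suffices to prove
\begin{equation}\label{eq_transport}
|\partial_t\phi|\le-\theta\,\partial_y\phi ,
\end{equation}
for then $\phi(t,y+\theta t)$ is nonincreasing in $t$ and $\phi(t,y-\theta t)$ is nondecreasing.

Inequality \eqref{eq_transport} is unaffected by the normalization of $f$, so take $f'(s)=(s^2+\ell^2)^{-q}$. With $R=(L_t-y-\mathrm{i}\ell)^{-1}$, we have $\|R\|\le1/\ell$ and
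\[
-\partial_y\phi=\E\tr|R|^{2q}.
\]
Write $f'(L_t-y)=R_1\cdots R_{2q}$, where half of the factors equal $R$ and half equal $\overline R$. These factors commute and equal their transposes. Put $U_j=R_1\cdots R_j$ and $V_j=R_j\cdots R_{2q}$. The derivative $\partial_{ab}$ moves $L_t$ in the direction $e_ae_b^\top+e_be_a^\top$. Thus $\partial_{ab}\tr f(L_t-y)=2f'(L_t-y)_{ab}$, and
\[
\partial_{ab}^2\tr f(L_t-y)=-2\sum_{j=1}^{2q}\big[(U_j)_{aa}(V_j)_{bb}+(U_j)_{ab}(V_j)_{ab}\big].
\]
Let $P_k=\sum_{a\in I_k}s_ae_ae_a^\top$ and $Q_k=\sum_{b\in J_k}s_be_be_b^\top$. By \eqref{eq_heat},
\begin{equation}\label{eq_derivative}
\partial_t\phi=-\sum_{k=1}^2\frac{\eta}{2p_k}\sum_{j=1}^{2q}
\E\big[\tr(P_kU_j)\tr(Q_kV_j)+\tr(P_kU_jQ_kV_j)\big].
\end{equation}
The last trace contains $2q+1$ resolvents, so H\"older's inequality gives
\begin{equation}\label{eq_single}
|\tr(P_kU_jQ_kV_j)|\le\tr|R|^{2q+1}\le\ell^{-1}\tr|R|^{2q}.
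\end{equation}

Exchanging the two halves of every block preserves the law of $L_t$ and changes the sign of $P_k$. Hence $\E\tr(P_kU_j)=0$. The other term in \eqref{eq_derivative} is therefore a covariance, and \eqref{eq_cov} applies. By the product rule, $\partial_{ab}\tr(P_kU_j)=X_{ab}$, where $-X$ is the sum of the matrices
\[
R_l\cdots R_j\,P_k\,R_1\cdots R_l,\qquad 1\le l\le j,
\]
and their transposes. Each of these contains $j+1$ resolvents. Likewise $\partial_{ab}\tr(Q_kV_j)=Y_{ab}$, where each term of $Y$ contains $2q+2-j$ resolvents. Let $Y^\rho$ be $Y$ evaluated at the correlated copy of $L_t$ in \eqref{eq_cov}. Then
\[
\sum_{a,b}v_{ab}X_{ab}Y^\rho_{ab}
=\sum_{m=1}^2\frac{\eta}{2p_m}\big[\tr(P_m^2XQ_m^2Y^\rho)+t\tr(P_mXQ_mY^\rho)\big].
\]
The brackets expand into at most $C_q$ traces. Each is the trace of a product of $2q+3$ resolvents and some matrices of norm at most one. Both copies of $L_t$ have the same law. H\"older's inequality, first for the trace and then for the expectation, gives
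\begin{equation}\label{eq_product}
\big|\E[\tr(P_kU_j)\tr(Q_kV_j)]\big|\le\frac{C_q}{n}\E\tr|R|^{2q+3}\le\frac{C_q}{n\ell^3}\E\tr|R|^{2q}.
\end{equation}
Substituting \eqref{eq_single} and \eqref{eq_product} into \eqref{eq_derivative} proves \eqref{eq_transport}.
\end{proof}

Iterating this lemma locates all eigenvalues of the reference model.

\begin{lem}\label{lem_location}
We have
\[
\max_{1\le i\le n}\ \sup_{i-1<t\le i}\big|\lambda_i(T_1T_2)-\gamma(t)\big|\prec n^{-1/2}.
\]
In particular, $\gamma$ varies by $\OO_\prec(n^{-1/2})$ on each interval $(i-1,i]$.
\end{lem}

\begin{proof}
Fix $0<\epsilon<1/2$. Take $\ell=n^{-1/2}$ and $h=n^{\epsilon}\ell$, and choose $q$ with $\epsilon(2q-1)\ge2$. Below, the constants and the terms $\oo(1)$, which refer to $n\to\infty$, are uniform in $x$, $i$ and $M$.

\noindent{\bf Step 1: expected counts.} Apply Lemma \ref{lem_double} at the sample sizes $n,2n,4n,\dots$, always with the same $f$. The shift at size $Mn$ is at most $2C_q\ell/M$, so for large $n$ the shifts sum to less than $h$. Thus, whenever $M$ is a power of two,
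\begin{equation}\label{eq_iterate}
F_1(h)\le F_M(0)\le F_1(-h).
\end{equation}
Let $\cN_M(x)=M^{-1}\E\#\{i:\lambda_i(T_1^{(M)}T_2^{(M)})>x\}$. The matrix $L^{(M)}$ has size $\OO(Mn)$, and $f(-h)=1-f(h)=\OO(n^{-2})$. So \eqref{eq_inertia} and (F1) give, for $|y|\le h$,
\[
\cN_M(xe^{Ch})-\oo(1)\le F_M(y)-n\le\cN_M(xe^{-Ch})+\oo(1).
\]
With \eqref{eq_iterate}, this places $\cN_M(x)$ between $\cN_1(xe^{2Ch})-\oo(1)$ and $\cN_1(xe^{-2Ch})+\oo(1)$. Let $M\to\infty$ with $n$ fixed. By (F5), after renaming the constant,
\begin{equation}\label{eq_counts}
\cN_1(xe^{Ch})-\oo(1)\le n\mu((x,\infty))\le\cN_1(xe^{-Ch})+\oo(1).
\end{equation}
This holds at continuity points of $\mu$, and hence for all $x>0$ by right continuity.

\noindent{\bf Step 2: concentration.} For any vector $a$, the quantity $(a^\top T_ka)^{1/2}$ is the Euclidean norm of $(\sqrt{\varsigma_k}\,a,G_ka)$. Changing $G_k$ to $G_k'$ multiplies it by at most $1+\varsigma^{-1/2}\|G_k-G_k'\|$. By (F1), $\log\lambda_i(T_1T_2)$ is therefore a $C$-Lipschitz function of $(G_1,G_2)$. Let $\beta_i$ be its mean. By (F3), it is within $h$ of $\beta_i$ with high probability. Consequently
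\[
\cN_1(e^{\beta_i-h})\ge i-\oo(1),\qquad \cN_1(e^{\beta_i+h})\le i-1+\oo(1).
\]
By \eqref{eq_counts}, for large $n$ the measure $n\mu$ has mass more than $i-1/4$ above $e^{\beta_i-Ch}$, and mass less than $i-3/4$ above $e^{\beta_i+Ch}$. That is,
\begin{equation}\label{eq_middle}
|\log\gamma(t)-\beta_i|\le Ch\qquad\text{for } i-\tfrac34\le t\le i-\tfrac14 .
\end{equation}

\noindent{\bf Step 3: the rest of the interval.} The model of size $Mn$ has the same law $\mu$. Applying \eqref{eq_middle} to it shows that $\log\gamma$ varies by at most $2ChM^{-1/2+\epsilon}$ on each of
\[
\Big[i-\frac3{4M},\,i-\frac1{4M}\Big]\qquad\text{and}\qquad
\Big[i-1+\frac1{4M},\,i-1+\frac3{4M}\Big].
\]
For $M=1,2,4,\dots$, these form two chains of overlapping intervals that cover $(i-1,i)$. Summing the geometric series extends \eqref{eq_middle} to $(i-1,i)$, and left continuity extends it to $t=i$. Since $\gamma\le C$ and $\epsilon$ is arbitrary, the lemma follows.
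\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

{\bf Part (1).} In Lemma \ref{lem_kernel} we have $\Omega T_k\Omega^\top+K_k\ge\varsigma I$. Hence $W_k$ lies between $1-\rho$ and $1+\rho$ times this matrix, for some $\rho\prec\delta$. In particular $\|W_k^{-1}\|\le2/\varsigma$ with high probability. By (F1), with high probability and for all $i>r$,
\[
(1-\rho)^2\lambda_i(T_1T_2)\le\lambda_i(W_1W_2)\le(1+\rho)^2\lambda_{i-r}(T_1T_2).
\]
By Lemma \ref{lem_location}, the two bounds equal $\gamma(i)$ and $\gamma(i-r)$ up to $\OO_\prec(\delta)$. The same lemma gives $\gamma(i-r)-\gamma(i)=\sum_{j=i-r}^{i-1}\sg_j+\OO_\prec(n^{-1/2})$. Thus
\begin{equation}\label{eq_WW}
|\lambda_i(W_1W_2)-\gamma(i)|\le\sum_{j=i-r}^{i-1}\sg_j+\OO_\prec(\delta).
\end{equation}

It remains to restore the degrees. Put
\begin{align*}
\widehat N&=e^{-4\upsilon}n^2N=\Delta_1^{-1}W_1W_2\Delta_2^{-1},\\
\widehat A&=e^{-4\upsilon}n^2A=\Delta_1^{-1}W_1\Delta_2^{-1}W_2 .
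\end{align*}
Their inverses are similar, respectively, to
\[
W_2^{-1/2}\big(W_1^{-1}\Delta_1\Delta_2\big)W_2^{-1/2}\qquad\text{and}\qquad
W_2^{-1/2}\big(\Delta_2W_1^{-1}\Delta_1\big)W_2^{-1/2}.
\]
Both differ by $\OO_\prec(\delta)$ from the symmetric matrix $W_2^{-1/2}W_1^{-1}W_2^{-1/2}$, whose eigenvalues are $a_i=1/\lambda_i(W_1W_2)>0$. Let $b_i=1/\lambda_i(\widehat N)$. By (F2), the $b_i$ can be paired with the $a_i$ within some distance $\rho'\prec\delta$.

Both $(a_i)$ and $(|b_i|)$ are nondecreasing, and sorting two real lists does not increase their maximal difference. So $\big||b_i|-a_i\big|\le\rho'$. Also $\big|b_i-|b_i|\big|\le2\rho'$, because $b_i$ is within $\rho'$ of a positive number. Hence
\begin{equation}\label{eq_inverse}
\max_{1\le i\le n}\Big|\frac1{\lambda_i(\widehat N)}-\frac1{\lambda_i(W_1W_2)}\Big|\prec\delta .
\end{equation}
For $i>r$, \eqref{eq_WW} gives $\lambda_i(W_1W_2)\le C$ with high probability. So \eqref{eq_inverse} implies $|\lambda_i(\widehat N)-\lambda_i(W_1W_2)|\prec\delta$, and \eqref{eq_main} follows from \eqref{eq_WW}. The same argument applies to $\widehat A$.

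\vspace{6pt}

\noindent{\bf Part (2).} This is a property of $\mu$ alone. It also follows from \cite{Ji}, but Lemma \ref{lem_location} gives a direct proof. Fix $n$ and let $\psi(s)=\gamma(ns)$ for $0<s\le1$. If $ns$ is not an integer, then $Mns$ is not an integer for infinitely many $M$. Lemma \ref{lem_location} at these sizes $Mn$ shows that $\psi$ is continuous at $s$.

Now let $\psi_M$ be the corresponding function for the dimensions $(Mn-1,Mp_1,Mp_2)$, with the same $\eta,\varsigma_1,\varsigma_2$. For $1\le j<n$, the number $(Mn-1)j/n$ is not an integer. So $\psi_M$ is continuous at $j/n$.

A Marchenko--Pastur law of ratio $c\le1$ has no atom and has a positive density between its edges $(1\pm\sqrt c)^2$. Its quantile function is therefore continuous in $c\in(0,1]$ for the supremum norm. Hence the quantile functions of the two factors defining $\psi_M$ are within multiplicative factors $e^{\pm\epsilon_M}$ of those of $\nu_1$ and $\nu_2$, where $\epsilon_M\to0$. Apply (F5) to diagonal matrices of these quantiles and use (F1). This gives $e^{-2\epsilon_M}\psi\le\psi_M\le e^{2\epsilon_M}\psi$. Thus $\psi_M\to\psi$ uniformly, so $\psi$ is continuous at $j/n$, which means that $\sg_j=0$. \qed

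\subsection{Proof of Proposition \ref{prop_gap}}

Here $\eta=1/e$ and $\varsigma=1-2/e$. By (F1), all but $Mp_1$ eigenvalues of $T_1^{(M)}T_2^{(M)}$ are at most $\varsigma_1\|T_2^{(M)}\|$. As $M\to\infty$, this bound tends to $\varsigma_1(\varsigma_2+\eta(1+2^{-1/2})^2)$, which is less than $2\varsigma$ for large $n$. Hence $\gamma(p_1+1)\le2\varsigma$.

Let $X$ be the data matrix of the first sensor. Dividing its first row by $\sqrt2$ makes it standard Gaussian. Append the row $\one^\top$ to that matrix and call the result $\widetilde X$. Entrywise powers of $X^\top X$ are positive semidefinite by the Schur product theorem. So, with $\Gamma$ as in the proof of Lemma \ref{lem_kernel},
\[
W_1\ge e^{-1}\Gamma\big(\one\one^\top+X^\top X/p_1\big)\Gamma\ge(ep_1)^{-1}\Gamma\widetilde X^\top\widetilde X\Gamma .
\]
By (F4), $\|\widetilde X\widetilde X^\top/n-I\|\le0.21+0.1+\oo(1)$ with high probability. The first term comes from the Gaussian block, and the second from its inner products with the appended row. Since $\widetilde X$ has $p_1+1$ rows, we get $\lambda_{p_1+1}(W_1)\ge60/e>22$.

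Lemma \ref{lem_kernel} gives $W_2\ge(\varsigma-\oo(1))I$, so $\lambda_{p_1+1}(W_1W_2)\ge21\varsigma$ with high probability. By \eqref{eq_inverse}, $|\lambda_{p_1+1}(\widehat N)|\ge20\varsigma$ with high probability. The difference in the proposition is then at least $18e^2\varsigma>1$. \qed

\end{document}
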